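# Contact Tracing Competes with the Best Fixed Quarantine List on Every Network, with Logarithmic Budget Overhead

Claude

*Autonomous unpublished manuscript*

## Abstract

Li et al. (2021) model contact tracing as a Markov decision process. An SIR epidemic with independent transmissions spreads on a network, cases are observed, and at each step a limited number of their contacts can be asked to quarantine. The goal is to minimize total infections, but their guarantees cover only one step. We prove guarantees for the whole epidemic.

Our benchmark is the best fixed list of $B$ people, chosen with full knowledge of the network and asked to quarantine whenever exposed. Choosing this list is essentially the optimal vaccination problem, for which no polylogarithmic bicriteria approximation is known on general networks. We give a polynomial-time policy that asks $O(\epsilon^{-1}B\log(n/\epsilon))$ people per step and has at most $1+\epsilon$ times the expected infections of the best list. This holds on every $n$-node network, for arbitrary transmission and compliance probabilities. It even holds against the linear programming relaxation of the benchmark. Against that relaxation, a logarithmic overhead is necessary for every policy, and fixed lists can need a polynomial overhead. The guarantee extends to overlapping demographic groups.

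Over repeated outbreaks, the network need not be known. Given bounds on the transmission probabilities, a tracer who sees only the contacts of cases, with their transmission and compliance probabilities, obtains the same kind of guarantee at a total cost of $O(Bn\log n)$ extra infections. This is optimal up to the logarithm.

## 1 Introduction

A health department can ask only so many people to isolate at once, and it must choose them before it knows which exposures led to infection. Li et al. (2021) formalize this task as a Markov decision process (MDP). They call the problem of minimizing the final size of the epidemic MinTotalInf. They then study a one-step proxy, MinExposed, and approximate it within a factor bounded by the maximum degree. Their work leaves two questions. Can an efficient policy guarantee anything about total infections on a general network? And can it do so when the network has to be discovered through tracing? Solving the proxy does not answer the first question: exact solutions at every step can let almost everyone be infected when a single quarantine would have contained the outbreak (Section 4).

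We compare policies with the *best fixed list*. A planner who knows the network and has unlimited computing power selects $B$ people, who are asked to quarantine whenever they are exposed. This is a feasible policy of the MDP with budget $B$. Under full compliance it is also, up to the infections of the $B$ people themselves, the optimal use of $B$ perfect vaccines. Good approximations for that problem are known only in special cases (Section 2). We show that a tracer can do almost as well as the best list without finding it.

**Our contributions.** Let $\mathrm{OPT}(B)$ be the expected number of infections under the best list, and let $\mathrm{LP}(B)\le \mathrm{OPT}(B)$ be its standard fractional relaxation. Our bounds use a parameter $\Lambda$, defined in Section 3. If all contacts have the same transmission probability and the maximum degree is $\Delta$, then $\Lambda\le 1+\log_2(1+\Delta)$.

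- We give a randomized polynomial-time policy with per-step budget $\lceil 9\Lambda B/\epsilon\rceil$ and at most $(1+\epsilon)\mathrm{LP}(B)$ expected infections over the whole epidemic. A budget of $O(\epsilon^{-1}B\log(n/\epsilon))$ suffices whatever the value of $\Lambda$. Nothing is assumed about the structure of the network or the duration of the epidemic (see Section 5).
- We show that a budget of $\Omega(B\log n)$ can be necessary for any policy to approach $\mathrm{LP}(B)$. A fixed list can need $n^{\Omega(1)}B$ people, so our guarantee cannot be obtained by rounding the relaxation to a list (see Section 4).
- If some list meets infection targets for a family of overlapping groups, then an efficient policy with budget $O(\Lambda B/\epsilon)$ nearly meets all of them in expectation. The groups may be single individuals (see Section 6).
- For a sequence of outbreaks on unknown networks, we give a learning policy with budget $\lceil 3\Lambda B/\epsilon\rceil$. It needs bounds on the transmission probabilities, and otherwise sees only the contacts of cases and their parameters. Its expected total is within a factor $1/(1-\epsilon)$ of the best list's total plus $Bn\log_2 n$, however many outbreaks occur. An additive $\Omega(Bn)$ is unavoidable (see Section 7).

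As in the MDP, budgets are per step, so the number of distinct people asked during an outbreak may be larger. We do not claim to approximate the best adaptive policy, and we do not output a vaccination set.

The main obstacle is that a person can be exposed many times before being infected, and quarantining them every time is too expensive. Our policy therefore lowers a person's priority exponentially as they use up the budget. We then attribute some infections to *earlier* contacts, which took place during a quarantine. We prove that the resulting chains are short in the fractional solution, and that they can be coupled to true paths of an uncontrolled epidemic. The same chains provide the feedback for learning.

## 2 Related Work

Our model is that of Li et al. (2021). Meister and Kleinberg (2021) find optimal orders for tracing contacts after the spread has stopped, and later study a race between tracer and infection on a tree (Meister and Kleinberg, 2022). Tennenholtz et al. (2017) study a stochastic firefighter problem. They obtain optimal policies on regular trees, and structural results for general trees and for sufficiently slow spread. Anshelevich et al. (2012) give approximation algorithms for deterministic firefighting. Elahi et al. (2025) learn the graph of an SIS epidemic in order to vaccinate it.

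The closest results concern interventions chosen in advance. When every contact transmits, constant-factor bicriteria approximations are known (Eubank et al., 2006; Hayrapetyan et al., 2005). The latter lose $1/\epsilon$ in the budget and $1/(1-\epsilon)$ in infections. For random transmissions, Sambaturu et al. (2020) and Babay et al. (2022) round sampled versions of the relaxation that we use. For edge removal, Babay et al. obtain:

- constant factors when probabilities are uniform and the minimum cut is large;
- factors $O(\log n)$ and $1+\epsilon$ when the percolated graph has polynomially many paths in expectation;
- factors $O(n^{2/3})$ in both criteria on general graphs.

They extend some of these results to node removal. Our theorem has the form of their second result, with no condition on the number of paths, and with a tracing policy in place of a fixed set. To our knowledge, it is the first efficient intervention that competes with the optimal fixed one at polylogarithmic overhead on all stochastic networks.

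We build on several known ideas. Discounting a bid exponentially by past spending comes from online advertising (Mehta et al., 2007). Our coupling starts from the live-edge description of cascades (Kempe et al., 2003) and the cumulative-exposure construction of Sellke (1983). The learning rule is a multiplicative update in the style of Littlestone (1988) and Freund and Schapire (1997). The new ingredients are the reattribution of infections and the bound on the length of the resulting chains.

## 3 Preliminaries

Let $V$ be a set of $n\ge2$ people and let $I_0\subseteq V$ be a nonempty set of seeds. Each arc $(w,u)$ of the contact network has a transmission probability $q_{wu}\in(0,1]$ and a *hazard* $\lambda_{wu}=-\ln(1-q_{wu})\in(0,\infty]$. Non-arcs have hazard zero, and an undirected edge is a pair of arcs. Each $u$ belongs to the hidden set $C$ of *compliant* people independently with probability $c_u$. For a vector $x$ and a set $P$, we write $x(P)=\sum_{u\in P}x_u$.

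Let $A_t$ be the set of *active* cases at step $t$, meaning those who are infectious and not isolated. Initially $A_0=I_0$. For a susceptible (never infected) node $u$, let
$$h_u(t)=\sum_{w\in A_t}\lambda_{wu},$$
and let $V_1(t)$ be the set of susceptible nodes with $h_u(t)>0$. Step $t$ proceeds as follows.

1. A policy with *budget* $k$ asks a set $Q_t\subseteq V_1(t)$ with $|Q_t|\le k$ to quarantine.
2. Each $u\in V_1(t)$ is infected independently with probability $1-e^{-h_u(t)}$.
3. The newly infected nodes outside $Q_t\cap C$ form $A_{t+1}$. All other infected nodes transmit no further.

The policy observes who is infected and who is active. A quarantine stops onward transmission, but it does not protect the person quarantined. The outbreak ends within $n$ steps. We write $\mathcal I$ for the set of all nodes ever infected, including seeds and isolated cases.

**The MinTotalInf Problem:** Given an instance and a budget, choose a policy that minimizes $\mathbb E|\mathcal I|$.

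**Fixed lists.** Let $\hat G$ contain each arc independently with probability $q_{wu}$, independently of $C$, and call its arcs *live*. The process can be generated by infecting $u\in V_1(t)$ exactly when it has a live arc from $A_t$. The policy with *list* $S$ sets $Q_t=S\cap V_1(t)$. Under this policy, $v$ is infected exactly when some live path from $I_0$ to $v$ has no interior node in $S\cap C$. Any policy that asks only members of $S$ infects at least these nodes.

For $x\in\mathbb R_{\ge0}^V$, let $d_x(v)$ be the minimum, over live paths from $I_0$ to $v$, of the sum of $x_u$ over the compliant interior nodes $u$. It is $\infty$ if there is no such path. Define
$$f_v(x)=\mathbb E\big[\max\{0,\,1-d_x(v)\}\big],\qquad F(x)=\sum_{v\in V}f_v(x).$$
Then $f_v(\mathbf 1_S)$ is the probability that $v$ is infected under list $S$. For $1\le B\le n$, put
$$\mathrm{OPT}(B)=\min_{|S|\le B}F(\mathbf 1_S),\qquad \mathrm{LP}(B)=\min_{x\ge0,\ x(V)\le B}F(x).$$
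We have $1\le \mathrm{LP}(B)\le\mathrm{OPT}(B)$. Under full compliance, $\mathrm{OPT}(B)$ exceeds the optimal value for deleting $B$ non-seed nodes by at most $B$.

**The parameter $\Lambda$.** Fix a finite $\lambda_0>0$ that is at most the hazard of every arc, and set
$$\Gamma=\max_u\sum_{w:\,q_{wu}<1}\frac{\lambda_{wu}}{\lambda_0},\qquad \Lambda=1+\log_2(1+\Gamma).$$
Throughout, $\epsilon\in(0,1)$. Running times count arithmetic operations, exponentials, logarithms and uniform random samples at unit cost.

## 4 Limits of Myopic Policies, Fixed Lists and Small Budgets

MinExposed asks for the set $Q_t$ that minimizes the expected number of infections in the second neighborhood of the current cases. This can be a poor guide to the final size. Suppose all probabilities are 1. Join a seed to $k$ decoys and one gateway. Give each decoy $k+2$ private leaves, and give the gateway $k+1$ children, each adjacent to all remaining nodes. With budget $k$, the optimal solution of MinExposed quarantines the decoys. One child of the gateway then escapes quarantine, and $n-k(k+2)$ people are infected. The list consisting of the gateway alone allows only $(k+1)(k+2)$ infections.

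One might instead solve the relaxation and round it to a list. This also fails.

**Theorem 1.** *For every $\gamma\in(0,1/4]$ there is $\kappa>0$, and there are arbitrarily large instances with a budget $B$, such that $\mathrm{LP}(B)\le2\gamma n$ while $F(\mathbf 1_S)\ge n/2$ for every list with $|S|<n^\kappa B$.*

*Proof.* We use series-parallel amplification, in the spirit of Moore and Shannon (1956). Let $m=\lceil2^{18}\ln(2r)\rceil$, where the integer $r\ge2$ is large enough that $me^{-r/32}\le\gamma$.

Let $G_0$ be a path on three nodes with transmission probabilities 1. Its ends are its terminals. Copies of its middle node always comply, and no other node ever complies. A *link* is a copy of $G_j$ together with a bypass edge of probability $1/2$ between its terminals. The network $G_{j+1}$ consists of $m$ parallel branches between two terminals, each a series of $r$ links. Thus $G_j$ has $(mr)^j$ compliant nodes.

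First, with probability at least $1-\gamma$, every live path from the first terminal of $G_j$ to the second contains at least $(r/4)^j$ compliant nodes. This is clear for $j=0$. For the induction step, call a link *long* if its bypass is not live and its copy of $G_j$ has the stated property. Links are long independently, each with probability at least $3/8$. By Hoeffding's inequality, a branch has fewer than $r/4$ long links with probability at most $e^{-r/32}$. A union bound over the branches completes the induction.

Second, a list with fewer than $(8m)^j$ compliant nodes blocks all these paths with probability at most $1/(2r)$. Again this is clear for $j=0$. For the induction step, call a link *heavy* if it contains at least $(8m)^j$ compliant nodes of the list. There are fewer than $8m$ heavy links, so at least $m/2$ branches have at most 16 of them. Each such branch can be crossed with probability at least $2^{-16}(1-1/(2r))^r\ge2^{-17}$. All of them are blocked with probability at most $\exp(-m2^{-18})\le1/(2r)$.

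Now take $j\ge1$ and make the first terminal of $G_j$ the seed. Attach leaves to the second terminal by edges of probability 1, until there are $n=\lceil|V(G_j)|/\gamma\rceil$ nodes. Put $x_u=(4/r)^j$ on the compliant nodes and $x_u=0$ elsewhere, and let $B=x(V)=(4m)^j$. The first claim gives $F(x)\le2\gamma n$. If $|S|<2^jB$, the second gives $F(\mathbf 1_S)\ge(1-\gamma)(1-1/(2r))n\ge n/2$. Finally, $n\le(4mr/\gamma)^j$, so $2^j\ge n^\kappa$ for $\kappa=1/\log_2(4mr/\gamma)$. ∎

Adaptive policies will do much better, but they too need a logarithmic overhead to compete with the relaxation.

**Theorem 2.** *There are arbitrarily large instances with a common transmission probability, full compliance and a budget $B$, such that $\mathrm{LP}(B)\le2\sqrt n$ while every policy with budget at most $\frac1{48}B\log_2n$ has $\mathbb E|\mathcal I|\ge n/100$.*

*Proof.* For an integer $r\ge1$, take the complete graph on $n=2^{12r}$ nodes, with one seed and all hazards equal to $64/n$. Let $B=n/r$ and $x\equiv1/r$. If $d_x(v)<1$, then $v$ is reached by a live path with at most $r$ arcs. Counting paths gives $F(x)\le\sum_{i=0}^r64^i\le2\sqrt n$.

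The budget in the statement is at most $n/4$. Consider a step with $a\ge1$ active cases and at most $n/64$ infections so far. At least $n/2$ susceptible nodes are not asked, and each becomes active independently with probability $1-e^{-64a/n}\ge32a/n$. So $|A_{t+1}|$ is binomial with mean at least $16a$. By Chebyshev's inequality, it is below $8a$ with probability at most $1/(4a)$. Therefore, except with probability $\sum_{t\ge0}8^{-t}/4=2/7$, the active set grows eightfold at every step until more than $n/64$ nodes are infected. Since $\frac57\cdot\frac1{64}>\frac1{100}$, the theorem follows. ∎

## 5 Algorithms for MinTotalInf

We first present PacedGreedy, which turns a fractional solution into a policy. We then present ChainHedge, which finds a fractional solution by watching PacedGreedy run.

### 5.1 PacedGreedy

The $k$ quarantine places are auctioned at every step. The variable $b_u$ records what node $u$ has paid so far.

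> **Algorithm 1: PacedGreedy** (weights $x>0$, budget $k$)
>
> Start with $b_u=0$ for all $u$. At each step $t$:
> 1. Give each $u\in V_1(t)$ the score $\sigma_u(t)=x_u\min\{1,\ 2^{-b_u/x_u}h_u(t)/\lambda_0\}$.
> 2. Let $Q_t$ be the $k$ nodes of $V_1(t)$ with the highest scores, or all of $V_1(t)$ if it has at most $k$ nodes. Break ties arbitrarily.
> 3. Let the price $\mu_t$ be the highest score in $V_1(t)\setminus Q_t$, or 0 if this set is empty.
> 4. Add $\mu_t$ to $b_u$ for every $u\in Q_t$.

**Theorem 3.** *Let $\rho=2\Lambda\,x(V)/k$ and suppose $\rho<1$. Under PacedGreedy, every node $v$ satisfies*
$$\Pr[v\in\mathcal I]\le\Pr[d_x(v)\le\rho]\le\frac{f_v(x)}{1-\rho}.$$

The proof uses three lemmas. For a node $u$ that is susceptible at the start of step $t$, let $\beta_u(t)$ be the value of $b_u/x_u$ at that time, and let
$$H_u(t)=\sum_{s<t}h_u(s),\qquad K_u(t)=\sum_{s<t:\ u\in Q_s}h_u(s).$$
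Both sums are finite, since an infinite hazard would have infected $u$. Each node is active at most once, so $K_u(t)\le H_u(t)\le\Gamma\lambda_0$.

**Lemma 1.** *If $u$ is susceptible at the start of step $t$, then*
$$2^{\beta_u(t)}\le1+K_u(t)/\lambda_0.\tag{1}$$
*Moreover, $\sum_t\mu_t\le\Lambda\,x(V)/k$.*

*Proof.* Suppose $u\in Q_s$, and put $\tau=\mu_s/x_u$. Since $\mu_s\le\sigma_u(s)$, we have $\tau\le1$ and $\tau2^{\beta_u(s)}\le h_u(s)/\lambda_0$. Using $2^\tau\le1+\tau$ on $[0,1]$, we get
$$2^{\beta_u(s)+\tau}-2^{\beta_u(s)}\le\tau2^{\beta_u(s)}\le h_u(s)/\lambda_0.$$
Summing over the steps $s<t$ with $u\in Q_s$ proves (1).

Apply (1) at the last step at which $u$ is asked. That step adds at most 1 to $b_u/x_u$, so the final payment of $u$ is at most $\Lambda x_u$. Whenever $\mu_t>0$, exactly $k$ nodes pay $\mu_t$. Hence $k\sum_t\mu_t\le\Lambda\,x(V)$. ∎

**Chains.** The following definitions apply to any policy. Let $u\notin I_0$ be infected at step $t_u$. Give it a *mark* $z_u$, which is an exponential variable of mean 1 conditioned to be at most $h_u(t_u)$. Marks are drawn independently given the outbreak and $C$.

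List the nodes $w\in A_0\cup\dots\cup A_{t_u}$ that have an arc to $u$ in order of their active step, breaking ties by a fixed order on $V$. Starting from 0, give them consecutive intervals of lengths $\lambda_{wu}$, each open on the left, and stop if an infinite interval occurs. The intervals of the nodes in $A_s$ then partition $(H_u(s),H_u(s)+h_u(s)]$.

- The *source* of $u$ is the node whose interval contains $H_u(t_u)+z_u$.
- If $u$ becomes active and $u\in C$, its *credited source* is the node whose interval contains $H_u(t_u)-K_u(t_u)+z_u$.
- If $u$ becomes active and $u\notin C$, its credited source is its source.

The *chain* of an infected non-seed $v$ starts at $v$, moves to the source of $v$, and then follows credited sources until it reaches a seed. It does reach a seed, because a credited source of $u$ is active strictly before $u$ is. Let $P_v$ be the set of compliant interior nodes of the chain. For a seed $v$, let $P_v=\emptyset$.

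**Lemma 2.** *Under PacedGreedy, every infected node $v$ satisfies $x(P_v)\le2\Lambda\,x(V)/k$.*

*Proof.* Fix $u\in P_v$. Write $t=t_u$, and let the credited source of $u$ lie in $A_s$, where $s\le t$. We claim that
$$x_u\le2\sum_{j=s}^t\mu_j.\tag{2}$$
We may assume $\mu_j<x_u$ for all $j\in[s,t]$, since otherwise (2) is immediate. At each such step with $u\in V_1(j)\setminus Q_j$ we have $\sigma_u(j)\le\mu_j<x_u$, so the minimum in the score is attained by its second term. Hence
$$\mu_j/x_u\ge2^{-\beta_u(j)}h_u(j)/\lambda_0\qquad\text{for all }j\in[s,t]\text{ with }u\notin Q_j.\tag{3}$$

Let $Y$ be the sum of $h_u(j)$ over the steps in (3). Since $u$ is compliant and becomes active, $u\notin Q_t$. Thus $Y\ge h_u(t)\ge\lambda_0$. By the definition of the credited source,
$$H_u(s)<H_u(t)-K_u(t)+z_u\le H_u(t)-K_u(t)+h_u(t)=H_u(s)-K_u(s)+Y.$$
So $Y>K_u(s)$ as well, and (1) gives $2^{\beta_u(s)}\le2Y/\lambda_0$.

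Let $\alpha=\beta_u(t)-\beta_u(s)\ge0$. This is the sum of $\mu_j/x_u$ over the steps $j\in[s,t]$ with $u\in Q_j$. Adding (3) over the remaining steps, we obtain
$$\sum_{j=s}^t\frac{\mu_j}{x_u}\ \ge\ \alpha+2^{-\alpha}\,2^{-\beta_u(s)}\frac{Y}{\lambda_0}\ \ge\ \alpha+\frac{2^{-\alpha}}2\ \ge\ \alpha+\frac{1-\alpha}2\ \ge\ \frac12.$$
This proves (2).

The credited source of $u$ is either a seed or was infected at step $s-1$. So the ranges $[s,t]$ belonging to different nodes of $P_v$ are disjoint. Summing (2) gives $x(P_v)\le2\sum_j\mu_j$, and Lemma 1 finishes the proof. ∎

A chain need not be the route that the disease actually took. The next lemma shows that it is nevertheless a live path in a correctly distributed copy of $\hat G$.

**Lemma 3.** *Fix any policy and any node $v$. The marked outbreak and its compliance set $C$ can be coupled with a copy of $\hat G$, independent of $C$, so that*
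$$v\in\mathcal I\quad\Longrightarrow\quad d_y(v)\le y(P_v)\ \text{ for all }y\ge0.$$
*In particular, for every fixed $y\ge0$,*
$$\mathbb E\big[\mathbf 1\{v\in\mathcal I\}\,(1-y(P_v))\big]\le f_v(y).$$

*Proof.* The claim is trivial for a seed, so let $v\notin I_0$. Sample $C$. Independently for every arc $(w,u)$, sample a Poisson process of rate 1 on an interval of length $\lambda_{wu}$, and call it the *tape* of the arc. Declare the arc live if its tape contains a point. This happens with probability $q_{wu}$, so $(\hat G,C)$ has the required law.

We generate the outbreak from the tapes. Each susceptible node keeps a first-in, first-out queue of unread tape. At step $t$, append to the queue of each $u\in V_1(t)$ the tapes of its arcs from $A_t$, in the fixed order. Let the policy choose $Q_t$, and then treat each $u\in V_1(t)$ as follows.

- If $u\in Q_t\cap C$ and $u\ne v$, leave its queue unread. Instead, read a fresh, independent Poisson process of rate 1 on an interval of length $h_u(t)$.
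- Otherwise, remove and read the first $h_u(t)$ units of its queue. The queue is long enough, because this much tape has just been appended.

In both cases, $u$ is infected if the stretch read contains a point, and $z_u$ is the position of the first point within the stretch.

The stretches read at step $t$ are determined by $C$, the policy's random choices and the outcomes of earlier steps. They are disjoint from one another and from everything read before. Conditionally on this past, they are therefore independent Poisson processes of rate 1. Each $u\in V_1(t)$ is thus infected independently with probability $1-e^{-h_u(t)}$. Its mark has the prescribed law and does not affect later steps. So the outbreak, the marks and $C$ have the correct joint law.

Now view all the tape ever appended to the queue of $u$ as a single line, divided into the intervals used to define sources.

- If $u=v$ or $u\notin C$, then $u$ has read exactly $H_u(t_u)$ units before step $t_u$. The point that infects it lies on the tape of the arc from its source.
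- If $u\ne v$ is compliant and becomes active, then it has read exactly $H_u(t_u)-K_u(t_u)$ units of its queue before step $t_u$. It also reads its queue at step $t_u$. The point that infects it lies on the tape of the arc from its credited source.

The interior nodes of the chain of $v$ are infected before $v$, so none of them is $v$. Hence the reversed chain is a live path from $I_0$ to $v$, and $d_y(v)\le y(P_v)$. It follows that $\mathbf 1\{v\in\mathcal I\}(1-y(P_v))\le\max\{0,1-d_y(v)\}$. Taking expectations gives the last statement. ∎

The coupling depends on $v$, but the law of the marked outbreak does not. We may therefore sum the last inequality of Lemma 3 over $v$.

*Proof of Theorem 3.* In the coupling of Lemma 3, the event $v\in\mathcal I$ implies $d_x(v)\le x(P_v)\le\rho$, by Lemma 2. This gives the first inequality. The second holds because $\max\{0,1-d_x(v)\}\ge1-\rho$ whenever $d_x(v)\le\rho$. ∎

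### 5.2 ChainHedge

By Lemma 2, the chains of an outbreak carry little of the current weight $x$. By Lemma 3, if a vector $y$ allows far fewer infections, then on average the chains carry much of its weight. This suggests moving weight onto the chains.

We state the algorithm for a sequence of instances on the same set $V$, fixed in advance. We assume that $\lambda_0$ is valid for all of them and that $\Lambda$ bounds all their parameters. For use in Section 6, we allow importance weights $\omega^j\in[0,1]^V$, which may depend on the outbreaks before the $j$th. Elsewhere $\omega^j\equiv1$.

> **Algorithm 2: ChainHedge** (list size $B$, budget $k$)
>
> Start with $\phi_u=1$ for all $u$. For outbreaks $j=1,2,\dots$:
> 1. Run PacedGreedy with $x^j=B\phi/\phi(V)$ and budget $k$. Let $\mathcal I^j$ be the infected set.
> 2. Draw the marks. Declare an active non-seed $u$ noncompliant if $u\in Q_{t_u}$. Otherwise declare it compliant independently with probability $c_u$. Compute the sets $P_v$.
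> 3. For each $u$, set $g_u^j=\sum_{v\in\mathcal I^j:\,u\in P_v}\omega_v^j$ and multiply $\phi_u$ by $2^{g_u^j/n}$.

The compliance of $u$ affects the outbreak only if $u$ is asked at the step at which it is infected. Step 2 therefore samples the compliance of the active non-seeds from its conditional law given the observations. So Lemmas 2 and 3 apply to the sets $P_v$ computed there.

**Lemma 4.** *Let $k\ge3\Lambda B/\epsilon$, and let $f_v^j$ denote $f_v$ in the $j$th instance. For every $J$ and every $y\ge0$ with $y(V)\le B$,*
$$(1-\epsilon)\,\mathbb E\sum_{j=1}^J\omega^j(\mathcal I^j)\ \le\ \mathbb E\sum_{j=1}^J\sum_v\omega_v^jf_v^j(y)+Bn\log_2n.$$

*Proof.* Since $0\le g_u^j\le n$, we have $2^{g_u^j/n}\le1+g_u^j/n$. So outbreak $j$ multiplies $\phi(V)$ by at most $1+\langle x^j,g^j\rangle/(Bn)$. Comparing a single final weight with the final total gives, for every $u$,
$$\frac1n\sum_jg_u^j\le\log_2n+\frac1{Bn\ln2}\sum_j\langle x^j,g^j\rangle.$$
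Multiplying by $ny_u$ and summing over $u$, we obtain
$$\sum_j\langle y,g^j\rangle\le Bn\log_2n+\frac1{\ln2}\sum_j\langle x^j,g^j\rangle.\tag{4}$$
By Lemma 2,
$$\langle x^j,g^j\rangle=\sum_{v\in\mathcal I^j}\omega_v^j\,x^j(P_v)\le\frac{2\epsilon}3\,\omega^j(\mathcal I^j).$$
As $2/3<\ln2$, the last term of (4) is at most $\epsilon\sum_j\omega^j(\mathcal I^j)$.

Next condition on the first $j-1$ outbreaks and their updates, which fixes $x^j$ and $\omega^j$. Lemma 3 gives
$$\mathbb E\big[\omega^j(\mathcal I^j)-\langle y,g^j\rangle\ \big|\ \text{past}\big]\le\sum_v\omega_v^jf_v^j(y).$$
Sum over $j$, take expectations and add the expectation of (4). ∎

Running ChainHedge on simulated outbreaks gives our main theorem.

**Theorem 4.** *For every instance there is a randomized policy with budget $\lceil9\Lambda B/\epsilon\rceil$, computable in time polynomial in $n$ and $1/\epsilon$, such that*
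$$\mathbb E|\mathcal I|\le(1+\epsilon)\,\mathrm{LP}(B)\le(1+\epsilon)\,\mathrm{OPT}(B).$$
*The same holds with a budget of $O(\epsilon^{-1}B\log(n/\epsilon))$, for arbitrary transmission probabilities.*

*Proof.* Put $\epsilon'=\epsilon/3$ and $J=\lceil Bn\log_2n/\epsilon'\rceil$. Run ChainHedge on $J$ simulated outbreaks of the instance, with budget $\lceil3\Lambda B/\epsilon'\rceil$. Choose $j\in\{1,\dots,J\}$ uniformly, and use PacedGreedy with weights $x^j$ on the real outbreak. Its expected size is $\frac1J\sum_j\mathbb E|\mathcal I^j|$. By Lemma 4 and $\mathrm{LP}(B)\ge1$, this is at most
$$\frac{\mathrm{LP}(B)+\epsilon'}{1-\epsilon'}\le\frac{1+\epsilon'}{1-\epsilon'}\,\mathrm{LP}(B)\le(1+\epsilon)\,\mathrm{LP}(B).$$

For the second statement, let $\eta=\epsilon/n^3$. Delete the arcs with $q_{wu}<\eta$ and raise the probabilities above $1-\eta$ to 1. In the modified instance we may take $\lambda_0=\eta$. Then $\Gamma\le n\ln(1/\eta)/\eta$, so $\Lambda=O(\log(n/\epsilon))$.

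Use the policy for the modified instance on the original one, and ask nobody after an observation that is impossible in the modified instance. The two live graphs can be coupled to agree except with probability $n^2\eta=\epsilon/n$. So the expected outbreak size of the policy changes by at most $\epsilon$, and so does $\mathrm{LP}(B)$. Thus
$$\mathbb E|\mathcal I|\le(1+\epsilon)(\mathrm{LP}(B)+\epsilon)+\epsilon\le(1+4\epsilon)\,\mathrm{LP}(B).$$
Replacing $\epsilon$ by $\epsilon/4$ completes the proof. ∎

## 6 Extension to Fairness Constraints

Li et al. (2021) constrain the infections and the quarantines of each demographic group during one step. We treat both kinds of constraint over the whole epidemic.

### 6.1 Fairness in Infections

Let $\mathcal R_\ell\subseteq V$, for $\ell\in L$, be arbitrary groups with targets $a_\ell\in[0,n]$. Call the targets *feasible* if some $y\ge0$ with $y(V)\le B$ satisfies $\sum_{v\in\mathcal R_\ell}f_v(y)\le a_\ell$ for all $\ell$. This holds if a list of size $B$ meets them. Since $f_v$ is convex, it also holds if a lottery over such lists meets them.

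**Theorem 5.** *Suppose the targets are feasible, and let $\delta>0$. There is a randomized policy with budget $\lceil3\Lambda B/\epsilon\rceil$, computable in time polynomial in $n$, $|L|$ and $1/\delta$, such that*
$$\mathbb E|\mathcal I\cap\mathcal R_\ell|\le\frac{a_\ell+\delta}{1-\epsilon}\qquad\text{for all }\ell\in L.$$

*Proof.* Simulate $J$ outbreaks, and define the gains $r_\ell^j=(1-\epsilon)|\mathcal I^j\cap\mathcal R_\ell|-a_\ell\in[-n,n]$. The exponential weights algorithm chooses distributions $\pi^j$ on $L$, each depending only on earlier gains, such that for every sequence of gains in this range,
$$\max_\ell\sum_{j=1}^Jr_\ell^j\le\sum_{j=1}^J\langle\pi^j,r^j\rangle+n\sqrt{2J\ln|L|}$$
(Cesa-Bianchi and Lugosi, 2006, Theorem 2.2).

Run ChainHedge with $\omega_v^j=\sum_{\ell:\,v\in\mathcal R_\ell}\pi_\ell^j$. For the feasible vector $y$, we have $\sum_v\omega_v^jf_v(y)\le\sum_\ell\pi_\ell^ja_\ell$. Lemma 4 therefore gives $\mathbb E\sum_j\langle\pi^j,r^j\rangle\le Bn\log_2n$. Hence, for every $\ell$,
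$$\frac{1-\epsilon}J\sum_{j=1}^J\mathbb E|\mathcal I^j\cap\mathcal R_\ell|\le a_\ell+\frac{Bn\log_2n}J+n\sqrt{\frac{2\ln|L|}J}.$$
A polynomially large $J$ makes the last two terms sum to at most $\delta$. On the real outbreak, use PacedGreedy with weights $x^j$ for a uniformly random $j$. ∎

Taking the groups to be singletons bounds the infection risk of every individual.

### 6.2 Fairness in Quarantines

Let $U_1,\dots,U_p$ partition $V$, and let $B_1,\dots,B_p>0$ sum to $B$.

**Theorem 6.** *Suppose the targets are met by a vector $y\ge0$ with $y(U_i)\le B_i$ for all $i$. Then the infection bounds and running time of Theorem 5 are achieved by a policy that asks at most $k_i=\lceil3p\Lambda B_i/\epsilon\rceil$ members of $U_i$ at each step.*

*Proof.* Hold a separate auction in each $U_i$, with $k_i$ places and its own price. In ChainHedge, set $x_u=B_i\phi_u/\phi(U_i)$ for $u\in U_i$. The proofs of Lemmas 1 and 2 apply to each auction and give
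$$x(P_v\cap U_i)\le2\Lambda B_i/k_i\le2\epsilon/(3p).$$
Thus $x(P_v)\le2\epsilon/3$. The derivation of (4) applies within each $U_i$, with $B_i$ in place of $B$, and summing over $i$ recovers (4). Lemma 3 holds for every policy. These are the only facts used to prove Lemma 4, so its conclusion holds for this $y$. The proof of Theorem 5 now applies unchanged. ∎

## 7 Implementation on Unknown Networks

Given its weights, PacedGreedy needs only the contacts of the current cases and one running total per person. It never looks at the second neighborhood. If all transmission probabilities equal some $q<1$, we may take $\lambda_0=-\ln(1-q)$, and then $h_u(t)/\lambda_0$ is simply the number of active cases who name $u$.

ChainHedge is equally local. Its update uses only the arcs from active cases to susceptible people, the probabilities of those arcs, and the compliance probabilities of the cases. It can therefore be run on real outbreaks, with no model of the rest of the network. Call a policy *local* if it knows $V$, $B$, $\lambda_0$ and $\Lambda$, sees these quantities and the infections as they occur, and learns nothing else about the instances.

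**Theorem 7.** *Consider any sequence of $J$ instances on $V$, fixed in advance, for which $\lambda_0$ and $\Lambda$ are valid bounds. Their seeds, networks and probabilities may all differ. Let $F^j$ denote $F$ in the $j$th instance. ChainHedge with budget $\lceil3\Lambda B/\epsilon\rceil$ is a local policy, takes polynomial time per outbreak, and satisfies*
$$\mathbb E\sum_{j=1}^J|\mathcal I^j|\le\frac1{1-\epsilon}\Big(\min_{|S|\le B}\sum_{j=1}^JF^j(\mathbf 1_S)+Bn\log_2n\Big).$$

*Proof.* Apply Lemma 4 with $\omega^j\equiv1$ and $y=\mathbf 1_S$. ∎

The additive term does not grow with $J$. For $\epsilon\le1/2$, ignorance of the network costs the equivalent of $O(B\log n)$ population-wide outbreaks in total. This is informative only over many outbreaks, and the next result shows that such a cost is unavoidable.

**Theorem 8.** *Let $B$ and $k$ be positive integers with $B(2k+1)\le n/2$. For every local policy with budget $k$, there is a directed network and a sequence of $B$ seeds on which the policy has at least $Bn/4$ expected infections in total, while a list of size $B$ has $B(2k+1)$.*

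*Proof.* Let all transmission and compliance probabilities be 1. Give each of $B$ seeds arcs to its own $2k$ gateways. For each seed, choose one of its gateways uniformly and independently, and give it arcs to all the $n-B(2k+1)\ge n/2$ remaining nodes. Start outbreak $j$ at the $j$th seed.

The list of chosen gateways allows $2k+1$ infections per outbreak. When a local policy selects $Q_0$ in outbreak $j$, it has no information about which gateway of that seed was chosen. It misses this gateway with probability at least $1/2$, and then at least $n/2$ nodes are infected. So the bound holds on average over the networks, and hence for one of them. ∎

## 8 Conclusions

We have shown that efficient contact tracing, with a logarithmically larger per-step budget, keeps expected total infections within a factor $1+\epsilon$ of the best fixed quarantine list on every network. The policy is a greedy rule. Its weights can be computed from simulations or learned from the records of earlier outbreaks, and its guarantees extend to groups and individuals.

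Three questions remain. First, Theorem 2 shows that the logarithm is necessary against $\mathrm{LP}(B)$, but it does not rule out an efficient policy with constant overhead against $\mathrm{OPT}(B)$. Second, we do not know whether a similar result holds when the budget counts all the people ever asked. Third, Lemma 3 relies on independent transmissions, and it would be useful to extend it to the correlated transmissions that arise at gatherings.
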